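\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\ctree}{c_{\mathrm{tree}}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\OPTfree}{\operatorname{OPT}_{\mathrm{free}}}
\newcommand{\OPTcard}{\operatorname{OPT}_{\mathrm{card}}}

\title{Random Tree Embeddings: Density Replaces Cardinality in the
Logarithmic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every $n$-point metric embeds into a distribution over dominating trees
with expected distortion $O(\log n)$. We prove that $n$ can be replaced
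by a one-dimensional density. Let $\Pi$ be the largest ratio, over all
subsets, of the sum of nearest-neighbor distances to the diameter, so
that $2\le\Pi\le n$. Every finite metric embeds into random dominating
trees with expected distortion $O(\log\Pi)$. The order is tight, and the
embedding can be found in randomized polynomial time. For an unweighted
graph, $\Pi$ is within a factor of $4$ of the connected-set density
$\max_S(|S|-1)/\diam(S)$. Graphs of linear growth therefore have constant
distortion, whereas every superlinear growth bound permits unbounded
distortion. We also obtain distortion $O(\log b)$ for bandwidth $b$,
distortion $O(\log k)$ for any union of $k$ geodesics, and constant
distortion for finite subsets of an Ahlfors $1$-regular space.
Ultrametrics cannot attain these bounds. The proof uses hierarchies in
which a cluster is charged for its width around a line, and it obtains
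the lines from a sequence of multicommodity flows.
\end{abstract}

\begin{IEEEkeywords}
tree embedding, expected distortion, local density, linear growth,
bandwidth, ultrametric, hierarchical clustering
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

Sun~\cite{Sun2026} interprets Dasgupta's hierarchical clustering
objective~\cite{Dasgupta2016} as the weighted stretch of an ultrametric
that dominates the shortest-path metric $d_G$ of a connected graph.
Labeling clusters by cardinality gives an optimum $\OPTcard$, and
labeling them by diameter gives an optimum $\OPTfree$. Sun proves that
$\OPTcard\le\Gamma(G)\OPTfree$, where
\begin{equation}
\Gamma(G):=
\max_{\substack{|S|\ge2\\G[S]\text{ connected}}}
\frac{|S|-1}{\diam_{d_G}(S)}.
\label{eq:gamma}
\end{equation}
This compares two hierarchical models with each other. It leaves open
whether low density makes the graph metric itself easy to approximate.

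For ultrametrics the answer is negative. A path has $\Gamma=1$, yet every
dominating ultrametric stretches its edges by $\Omega(\log n)$ on
average. General trees escape this example, but a graph of bounded
density can have cycles at every scale and arbitrarily large pathwidth.
To our knowledge, the best guarantee available for such graphs was the
$O(\log n)$ bound of Fakcharoenphol, Rao, and Talwar (FRT) for arbitrary
metrics~\cite{FRT2004}.

We show that for general trees the density alone controls the
distortion, and that the dependence is logarithmic. The result holds for
every finite metric $(V,d)$ once \eqref{eq:gamma} is replaced by the
\emph{packing density}
\begin{equation}
\Pi(V,d):=
\max_{S\subseteq V,\ |S|\ge2}
\frac{\sum_{x\in S}d(x,S\setminus\{x\})}{\diam(S)}.
\label{eq:pi}
\end{equation}
Write $\ctree(V,d)$ for the optimal expected distortion of an embedding
into random dominating trees. There are three main results.
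\begin{enumerate}
\item \emph{A logarithmic density bound.}
Theorem~\ref{thm:main} proves that every finite metric satisfies
\begin{equation}
\ctree(V,d)=O\bigl(\log\Pi(V,d)\bigr).
\label{eq:intro-main}
\end{equation}
Since $\Pi\le n$, this contains the FRT bound for trees. For graph
metrics it reads $O(\log 2\Gamma(G))$.

\item \emph{Size-free bounds for one-dimensional spaces.}
Corollary~\ref{cor:classes} treats graphs of linear growth, graphs of
bounded bandwidth, unions of geodesics, and Ahlfors $1$-regular spaces.
The same bounds hold for embedding their earthmover metrics into
$\ell_1$.

\item \emph{Tightness and the exact growth threshold.}
Theorem~\ref{thm:threshold} shows that the order in
\eqref{eq:intro-main} is optimal and that no superlinear growth bound
guarantees bounded distortion. For growth $r^{1+\varepsilon}$, the
worst-case order is $1+\varepsilon\log n$.
\end{enumerate}

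The usual hierarchical construction pays a constant at each scale even
along a line. We avoid that payment by letting a long, thin cluster keep
one line as its backbone over many scales. The main difficulty is to
find the lines, and we take them from the dual of a linear program. The
program seeks the cheapest edge lengths that dominate $d$ up to a
spatially varying additive error. Its dual is a flow. Because the density
is bounded, half of this flow stays concentrated, up to a factor
$O(\Pi)$, until its paths either bend or reach the scale of individual
edges. We lower the error down to those scales. Bending increases the
value of the next program geometrically, and each edge is reached only
once. The values of all the programs therefore sum to a constant multiple
of the input cost, and rounding loses a factor $O(\log\Pi)$.

Section~\ref{sec:related} reviews earlier bounds and credits the tools
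used. Section~\ref{sec:preliminaries} sets notation, and
Section~\ref{sec:guided} converts hierarchies with backbones into trees.
Sections~\ref{sec:flows} and~\ref{sec:refinement} develop the sequence of
programs. Section~\ref{sec:main} proves \eqref{eq:intro-main}, and
Section~\ref{sec:consequences} derives the consequences and lower bounds.

\section{Related Work}
\label{sec:related}

Random tree embeddings were developed by Alon, Karp, Peleg, and
West~\cite{AKPW1995} and by Bartal~\cite{Bartal1996}. The FRT bound is
optimal as a function of $n$ and is achieved by ultrametrics. Munagala,
Sankar, and Taylor approximate the best expected distortion into
ultrametrics within a constant factor~\cite{Munagala2023}.
Proposition~\ref{prop:ultrametric} shows that this optimum is
$\Omega(\log n)$ on every connected graph of bounded density. Hajiaghayi's
recent preprint concerns logarithmic embeddings into spanning
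trees~\cite{Hajiaghayi2026}, a restriction that we do not impose.

Bounds independent of $n$ are known under structural assumptions. Lee
and Sidiropoulos obtain distortion $2^{\operatorname{poly}(k)}$ for
pathwidth $k$~\cite{LeeSidiropoulos2013}. Borradaile et al.\ obtain
expected stretch $O(b^2)$ for unweighted graphs of bandwidth $b$, using
spanning trees~\cite{Borradaile2020}. Linear growth bounds neither
parameter, as suitably subdivided binary trees show. It does bound
treewidth~\cite{Campbell2023}, but treewidth $2$ already permits
distortion $\Omega(\log n)$~\cite{GNRS2004}. Aliaga and Medina study the
relation to Nagata dimension and construct spaces of arbitrarily large
dimension with bounded distortion~\cite{AliagaMedina2026}.

The closest antecedent is Sidiropoulos's work on stochastic
planarization, which embeds a union of $k$ shortest paths with a common
endpoint into random trees with distortion
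$O(\log k)$~\cite{Sidiropoulos2010}. The idea of alternating cuts along
and across paths appears there. In our setting no paths are supplied,
and the number of geodesics needed to cover the space is not bounded in
terms of $\Pi$.

Several tools are standard. Lemma~\ref{lem:first-choice} is a weighted
form of the random-order partition of Calinescu, Karloff, and
Rabani~\cite{CKR2005}, with the FRT summation over scales. The smoothing
in Lemma~\ref{lem:smoothing} adapts McShane's extension formula. The
passage from weighted cost to a distribution follows Charikar et
al.~\cite{CCGGP1998}. The principle that a curve either follows a line or
gains length is familiar from the bi-Lipschitz decompositions of Jones
and Schul~\cite{Jones1988,Schul2009}. The new ingredient is the
flow-driven refinement in Sections~\ref{sec:flows}
and~\ref{sec:refinement}. Table~\ref{tab:comparison} lists the resulting
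improvements.

\begin{table*}[t]
\caption{Expected distortion into dominating trees. All parameters are at
least $2$.}
\label{tab:comparison}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.1}
\begin{tabular}{@{}lll@{}}
\hline
Input & Earlier bound & This paper\\
\hline
Any $n$-point metric & $O(\log n)$ \cite{FRT2004}
 & $O(\log\Pi)$, where $\Pi\le n$\\
Unweighted graph with $|B(x,r)|\le1+Ar$ & $O(\log n)$ \cite{FRT2004}
 & $O(\log A)$\\
Unweighted graph of bandwidth $b$
 & $O(b^2)$, with spanning trees \cite{Borradaile2020} & $O(\log b)$\\
Union of $k$ geodesics
 & $O(\log k)$ for a common endpoint \cite{Sidiropoulos2010}
 & $O(\log k)$ in general\\
$n$ points in an Ahlfors $1$-regular space with constant $A$
 & $O(\log n)$ \cite{FRT2004} & $O(\log A)$\\
\hline
\end{tabular}
\end{table*}

\section{Preliminaries}
\label{sec:preliminaries}

Let $(V,d)$ be a metric space with $n\ge2$ points, and put
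$\Pi:=\Pi(V,d)$. Then $2\le\Pi\le n$. A \emph{dominating tree} is a tree
$T$ with nonnegative edge lengths whose node set contains $V$ and whose
path metric satisfies $d_T\ge d$ on $V$. The quantity $\ctree(V,d)$ is
the infimum of all $D$ for which some random dominating tree satisfies
\begin{equation}
\mathbb E\,d_T(x,y)\le D\,d(x,y)\qquad\text{for all }x,y\in V.
\end{equation}
All implicit constants are absolute. Lipschitz conditions refer to $d$.

Most of the proof concerns a fixed set $E$ of pairs, called edges, with
positive weights $w_e$. For $e=xy$ write $d(e):=d(x,y)$, and put
\begin{equation}
W:=\sum_{e\in E}w_e\,d(e).
\end{equation}
The graph $(V,E)$ is arbitrary and need not generate $d$.

The density enters the embedding only through the following fact.

\begin{lemma}[Packing]
\label{lem:packing}
Let $x_1,\dots,x_m$ lie within distance $R$ of one point. Suppose that
$0<s_i\le R$ and $d(x_i,x_k)\ge\max\{s_i,s_k\}$ for $i\ne k$. Then
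$\sum_i s_i\le2\Pi R$.
\end{lemma}

\begin{IEEEproof}
The case $m\le1$ is clear. Otherwise apply \eqref{eq:pi} to
$\{x_1,\dots,x_m\}$, whose diameter is at most $2R$.
\end{IEEEproof}

\begin{lemma}[Graph metrics]
\label{lem:graph-density}
Every connected unweighted graph satisfies
$\Gamma(G)\le\Pi(V,d_G)\le4\Gamma(G)$.
\end{lemma}

\begin{IEEEproof}
In a connected set every nearest-neighbor distance is $1$, which gives
the first inequality. Now let $S$ be any set of diameter $D>0$. Join one
point of $S$ to all the others by shortest paths. Their union is a
connected set $U$ of diameter at most $2D$. View a spanning tree of
$G[U]$ as a union of unit segments. Its length is
$|U|-1\le2\Gamma(G)D$. In this tree, the open balls of radius
$d_G(x,S\setminus\{x\})/2$ around the points $x\in S$ are disjoint, and
each has length at least its radius. The second inequality follows.
\end{IEEEproof}

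We will use the following \emph{first-choice rule}. Let $\mathcal A$ be a
finite set with masses $\lambda_a>0$ and functions $f_a:V\to\mathbb R$.
Order $\mathcal A$ by independent exponential variables with rates
$\lambda_a$. The first element of any fixed subset is then distributed
in proportion to mass. Put
\begin{equation}
N(x,s):=\sum_{a:\,f_a(x)\le s}\lambda_a.
\end{equation}
When $N(x,s)>0$, let $\sigma(x,s)$ be the first $a$ with $f_a(x)\le s$.

\begin{lemma}[First-choice estimates]
\label{lem:first-choice}
Let $s_0\le s_1$.
\begin{enumerate}
\item If $N(x,s_0)>0$, then
\[
\Pr[\sigma(x,s_0)\ne\sigma(x,s_1)]\le\ln\frac{N(x,s_1)}{N(x,s_0)}.
\]
\item Suppose that $|f_a(x)-f_a(y)|\le\ell$ for all $a$, and that
$0<N(v,s_1)\le R\,N(v,s_0)$ for $v\in\{x,y\}$. Then
\[
\int_{s_0}^{s_1}\Pr[\sigma(x,s)\ne\sigma(y,s)]\,ds\le\ell\,(1+\ln2R).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The probability in part 1 equals $1-N(x,s_0)/N(x,s_1)$, and
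$1-1/z\le\ln z$.

For part 2, put $m_a:=\min\{f_a(x),f_a(y)\}$ and
$F(s):=\sum_{a:\,m_a\le s}\lambda_a$. Then $F(s_1)\le2R\,F(s_0)$. If the
two choices differ at $s$, the first $a$ with $m_a\le s$ is eligible for
only one of $x,y$, so $s<m_a+\ell$. The integral is therefore at most
\[
\ell\sum_{a:\,m_a\le s_1}\frac{\lambda_a}{F(\max\{m_a,s_0\})}.
\]
The terms with $m_a\le s_0$ sum to $1$. List the others by increasing
$m_a$ and compare with $\int dz/z$. Their sum is at most
$\ln(F(s_1)/F(s_0))$.
\end{IEEEproof}

\section{Guided Hierarchies and Their Trees}
\label{sec:guided}

Through Section~\ref{sec:main}, normalize $\diam(V)=1$. Put
$\Delta_j:=2^{-j}$, and let $L\ge1$ be the least integer for which
$\Delta_L$ is at most the minimum nonzero distance.

A \emph{guide} is a pair $(h,g)$ of $1$-Lipschitz real functions on $V$,
with $g\ge0$, such that
\begin{equation}
d(x,y)\le8|h(x)-h(y)|+9\bigl(g(x)+g(y)\bigr)
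\label{eq:guide}
\end{equation}
for all $x,y$. One should read $h$ as position along a line and $g$ as
distance from it. Every $c\in V$ gives a \emph{point guide}
$(0,d(c,\cdot))$.

A \emph{guided hierarchy} is a sequence of partitions
$\mathcal P_0,\dots,\mathcal P_{L+1}$, each refining its predecessor,
from $\{V\}$ to the singletons. Clusters at different levels are treated
as distinct. Each $C\in\mathcal P_j$ carries a guide $(h_C,g_C)$ with
$g_C\le10\Delta_j$ on $C$, and is designated as one of two kinds.
\begin{itemize}
\item An \emph{inherited} cluster has the same guide as its parent.
\item A \emph{fresh} cluster has $\diam(C)\le70\Delta_j$.
\end{itemize}
The clusters at levels $0$ and $L+1$ are fresh. The diameter of an
inherited cluster may be much larger than $\Delta_j$. For $x\ne y$, let
$\sep(x,y)$ be the first level that separates them.

\begin{lemma}[Tree of a guided hierarchy]
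\label{lem:tree}
Every guided hierarchy yields a dominating tree $T$ with
\begin{equation}
d_T(x,y)\le8\,d(x,y)+6320\,\Delta_{\sep(x,y)}
\label{eq:tree-bound}
\end{equation}
for all $x\ne y$.
\end{lemma}

\begin{IEEEproof}
Give each fresh cluster $C$ a representative $v_C\in C$ and its own copy
of the real line. Let $\pi_C(x)$ be the point with coordinate $8h_C(x)$
on that line. Suppose that $C$ is fresh at level $i\ge1$, and let $A$ be
its nearest fresh proper ancestor. Join $\pi_C(v_C)$ to $\pi_A(v_C)$ by an
edge of length $740\Delta_i$. Identify $x$ with $\pi_{\{x\}}(x)$ at level
$L+1$. Removing the unused parts of the lines leaves a finite tree $T$.

For $C$ and $A$ as above, the parent of $C$ carries the guide of $A$.
Every $x\in C$ therefore satisfies
\begin{equation}
9g_A(x)\le180\Delta_i,
\quad
8|h_A(x)-h_A(v_C)|\le560\Delta_i.
\label{eq:attachment}
\end{equation}
On the path from $x$ to $\pi_A(v_C)$, a fresh cluster at level $k\ge i$
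contributes at most $560\Delta_k$ along its line and $740\Delta_k$ along
its joining edge. The length of this path thus lies between
$740\Delta_i$ and $2600\Delta_i$.

Given $x\ne y$, let $A$ be the deepest fresh cluster containing both.
Let $C\ni x$ and $C'\ni y$ be the next fresh clusters below $A$, at
levels $i$ and $i'$. Neither contains both points, so
$i,i'\ge\sep(x,y)$. The path from $x$ to $y$ consists of two paths of the
kind just estimated and a segment of length $8|h_A(v_C)-h_A(v_{C'})|$. By
\eqref{eq:attachment} and \eqref{eq:guide},
\[
d_T(x,y)\ge8|h_A(x)-h_A(y)|+180(\Delta_i+\Delta_{i'})\ge d(x,y).
\]
Since $h_A$ is $1$-Lipschitz, the same decomposition gives
$d_T(x,y)\le8d(x,y)+3160(\Delta_i+\Delta_{i'})$.
\end{IEEEproof}

\section{Approximate Domination and Flow Guides}
\label{sec:flows}

A \emph{precision} is a positive, $(1/16)$-Lipschitz function $r$ on $V$.
Its \emph{short edges} are
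\begin{equation}
E(r):=\{xy\in E:\ d(x,y)\le r(x)+r(y)\}.
\end{equation}
Let $\Phi(r)$ be the minimum of $\sum_{e\in E(r)}w_e\ell(e)$ over all
lengths $\ell\ge0$ such that
\begin{equation}
\ell(Q)\ge d(x,y)-r(x)-r(y)
\label{eq:lp}
\end{equation}
for every simple path $Q$ in $(V,E(r))$ with ends $x,y$. Here $\ell(Q)$
is the sum of the lengths on $Q$. The choice $\ell=d$ is feasible. Fix an
optimal solution $\ell_r$, and extend it by $\ell_r(e):=2d(e)$ for
$e\in E\setminus E(r)$.

\begin{lemma}[Smoothing]
\label{lem:smoothing}
For every $1$-Lipschitz $f:V\to\mathbb R$ there is a function $\Sm_rf$
such that
\begin{align}
|\Sm_rf(x)-f(x)|&\le r(x) &&(x\in V),
\label{eq:smooth-error}\\
|\Sm_rf(x)-\Sm_rf(y)|&\le\ell_r(xy) &&(xy\in E).
\label{eq:smooth-lip}
\end{align}
Moreover, $\ell_r$ satisfies \eqref{eq:lp} for every path in $(V,E)$.
\end{lemma}

\begin{IEEEproof}
Let $\rho$ be the $\ell_r$-distance in $(V,E(r))$, infinite between
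components. Define
\[
\Sm_rf(x):=\min_{y\in V}\{f(y)+r(y)+\rho(x,y)\}.
\]
The term $y=x$ equals $f(x)+r(x)$. By \eqref{eq:lp}, every term is at
least $f(y)+d(x,y)-r(x)\ge f(x)-r(x)$. This proves
\eqref{eq:smooth-error}. On short edges, \eqref{eq:smooth-lip} follows
from the triangle inequality for $\rho$. On any other edge,
\eqref{eq:smooth-error} bounds the difference by
$d(x,y)+r(x)+r(y)\le2d(x,y)$. For the last assertion, take $f=d(x,\cdot)$,
sum \eqref{eq:smooth-lip} along the path, and apply
\eqref{eq:smooth-error} at its ends.
\end{IEEEproof}

Linear programming duality gives a family $\mathcal Q(r)$ of simple paths
in $(V,E(r))$, with values $\lambda_Q>0$, such that
\begin{align}
\sum_{Q\ni e}\lambda_Q&\le w_e\qquad(e\in E(r)),
\label{eq:capacity}\\
\Phi(r)&=\sum_Q\lambda_Q\bigl(d(o_Q,o'_Q)-r(o_Q)-r(o'_Q)\bigr).
\label{eq:dual-value}
\end{align}
Here $Q$ runs from $o_Q$ to $o'_Q$. We keep only paths whose term in
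\eqref{eq:dual-value} is positive. The family may be empty.

Fix $Q\in\mathcal Q(r)$ and put $h_Q:=d(o_Q,\cdot)$. Let
$z_0=o_Q,z_1,\dots,z_m$ be the vertices at which $h_Q$ attains a strict
new maximum along $Q$. Write $H_i:=h_Q(z_i)$ and $D_Q:=H_m$. Then
\begin{equation}
D_Q>r(o_Q),
\qquad
\sum_Q\lambda_QD_Q\ge\Phi(r).
\label{eq:reach}
\end{equation}
For $1\le i\le m$, define
\begin{align}
a_i&:=H_i-H_{i-1},\nonumber\\
\omega_i&:=\max\Bigl\{a_i,\
\max_{0\le k<i}\bigl(d(z_k,z_i)-8(H_i-H_k)\bigr)\Bigr\}.
\label{eq:radius}
\end{align}
We call $(Q,i)$ a \emph{record}, with \emph{location} $z_i$,
\emph{radius} $\omega_i$, and \emph{mass} $\lambda_Qa_i$. The total mass
of all records is $\sum_Q\lambda_QD_Q$. Finally, put
\begin{equation}
g_Q(x):=\min_{1\le i\le m}\{d(x,z_i)+\omega_i\}.
\end{equation}

\begin{lemma}[Every flow path is a guide]
\label{lem:path-guide}
The pair $(h_Q,g_Q)$ is a guide.
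\end{lemma}

\begin{IEEEproof}
Both functions are $1$-Lipschitz. Let $i$ and $k$ attain $g_Q(x)$ and
$g_Q(y)$, and put $s:=d(x,z_i)+d(y,z_k)$. Applying \eqref{eq:radius} to
the larger index gives
$d(z_i,z_k)\le8|H_i-H_k|+\omega_i+\omega_k$. Also
$|H_i-H_k|\le|h_Q(x)-h_Q(y)|+s$. Hence
$d(x,y)\le8|h_Q(x)-h_Q(y)|+9s+\omega_i+\omega_k$, which implies
\eqref{eq:guide}.
\end{IEEEproof}

\section{Refinement of the Precision}
\label{sec:refinement}

Fix a precision $r$ and a number $0<\delta\le1/(216\Pi)$. The amount of
flow available to $x$ at scale $s$ is
\begin{equation}
\Lambda(x,s):=\sum_{Q\in\mathcal Q(r):\ g_Q(x)\le s}\lambda_Q.
\end{equation}
A record with location $z$ and radius $\omega$ is \emph{heavy} if
\begin{equation}
\Lambda(z,2\omega)\ge\delta\,\Lambda(z,8r(z)),
\label{eq:heavy}
\end{equation}
and \emph{light} otherwise. Let $\mathcal H$ be the set of pairs
$(z,\omega)$ arising from heavy records. Define
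\begin{equation}
u(x):=\min\Bigl\{r(x),\
\min_{(z,\omega)\in\mathcal H}\bigl(d(x,z)+\omega\bigr)\Bigr\},
\label{eq:u}
\end{equation}
where an empty minimum is infinite. The function $u$ is positive and
$1$-Lipschitz. Thus the \emph{refinement} $r':=u/16$ is a precision, and
$r'\le r/16$.

The first lemma says that the available flow changes by a factor of at
most $1/\delta$ across the scales that the refinement skips.

\begin{lemma}[Bounded loss of available flow]
\label{lem:available}
If $u(x)<r(x)$, then
\[
0<\Lambda(x,5r(x))\le\delta^{-1}\Lambda(x,2u(x)).
\]
\end{lemma}

\begin{IEEEproof}
Choose $(z,\omega)\in\mathcal H$ with $d(x,z)+\omega=u(x)$. The path of
this record has $g_Q(x)\le u(x)$, which proves positivity. Since
$d(x,z)<r(x)$, we have $r(z)\ge15r(x)/16$. The functions $g_Q$ are
$1$-Lipschitz, so
\begin{align*}
\Lambda(x,5r(x))
&\le\Lambda(z,6r(x))\le\Lambda(z,8r(z))\\
&\le\delta^{-1}\Lambda(z,2\omega)\le\delta^{-1}\Lambda(x,2u(x)).
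\end{align*}
\end{IEEEproof}

\begin{lemma}[Half of the mass is heavy]
\label{lem:heavy}
The heavy records have total mass at least
$\frac12\sum_Q\lambda_QD_Q$.
\end{lemma}

\begin{IEEEproof}
Repeatedly select a remaining light record of largest radius $\omega$,
with location $z$. Assign to it all remaining light records at distance
less than $\omega$ from $z$, including itself, and remove them. Let $Z$
be the set of selected locations, and let $\omega_z$ be the radius
selected at $z$. Distinct $z,z'\in Z$ satisfy
$d(z,z')\ge\max\{\omega_z,\omega_{z'}\}$.

Suppose that $(Q,i)$ is assigned to $z$. Then $g_Q(z)\le2\omega_z$.
Because $a_i\le\omega_i\le\omega_z$, the interval $(H_{i-1},H_i]$ lies in
$[h_Q(z)-2\omega_z,\,h_Q(z)+\omega_z]$. For fixed $Q$ these intervals are
disjoint. The mass assigned to $z$ is therefore at most
\[
3\omega_z\Lambda(z,2\omega_z)\le3\delta\,\omega_z\Lambda(z,8r(z)).
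\]
Put $Z_Q:=\{z\in Z:g_Q(z)\le8r(z)\}$. Summing over $Z$ bounds the light
mass by
\begin{equation}
3\delta\sum_Q\lambda_Q\sum_{z\in Z_Q}\omega_z.
\label{eq:light-mass}
\end{equation}

Let $z\in Z_Q$. All records of $Q$ are within distance $D_Q$ of $o_Q$,
so $d(z,o_Q)\le D_Q+8r(z)$. By \eqref{eq:reach},
\[
r(z)\le D_Q+\frac{D_Q+8r(z)}{16}.
\]
Hence $8r(z)\le17D_Q$ and $d(z,o_Q)\le18D_Q$. A light record has
$2\omega_z<8r(z)$, so $\omega_z\le18D_Q$ as well.
Lemma~\ref{lem:packing} gives $\sum_{z\in Z_Q}\omega_z\le36\Pi D_Q$.
Thus \eqref{eq:light-mass} is at most
$108\,\delta\Pi\sum_Q\lambda_QD_Q$, which is at most half of the total
mass.
\end{IEEEproof}

\begin{lemma}[Doubling inequality]
\label{lem:doubling}
The refinement satisfies
\begin{equation}
2\Phi(r)\le\Phi(r')+4\sum_{e\in E(r)\setminus E(r')}w_e\,d(e).
\label{eq:doubling}
\end{equation}
\end{lemma}

\begin{IEEEproof}
On $E(r)$ define $\ell^*(e):=\ell_{r'}(e)$ if $e\in E(r')$, and
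$\ell^*(e):=4d(e)$ otherwise. Then $\ell^*\ge\ell_{r'}$, and the
right-hand side of \eqref{eq:doubling} equals
$\sum_{e\in E(r)}w_e\ell^*(e)$.

We claim that every heavy record $(Q,i)$ has an index $k<i$ for which the
subpath from $z_k$ to $z_i$ satisfies
\begin{equation}
\ell^*(Q[z_k,z_i])\ge4(H_i-H_k).
\label{eq:gain}
\end{equation}
By \eqref{eq:u}, $r'(z_i)\le\omega_i/16$. Every $v$ with
$d(v,z_i)\ge\omega_i$ therefore satisfies
\begin{equation}
r'(z_i)+r'(v)\le\tfrac{3}{16}\,d(v,z_i).
\label{eq:visible}
\end{equation}

Suppose first that $\omega_i=a_i$. The vertex $v$ preceding $z_i$ on $Q$
has $h_Q(v)\le H_{i-1}$, so $d(v,z_i)\ge a_i$. By \eqref{eq:visible}, the
edge $vz_i$ is not in $E(r')$. It has $\ell^*$-length at least $4a_i$,
and \eqref{eq:gain} holds with $k=i-1$.

Otherwise $d(z_k,z_i)=\omega_i+8(H_i-H_k)$ for some $k<i$. The last
assertion of Lemma~\ref{lem:smoothing} and \eqref{eq:visible} give
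\[
\ell_{r'}(Q[z_k,z_i])\ge\tfrac{13}{16}\,d(z_k,z_i)\ge4(H_i-H_k).
\]
This proves the claim.

On a fixed path $Q$, select the largest heavy index $i$ and its index
$k$. Continue with the largest heavy index at most $k$, until none
remains. The selected subpaths are edge-disjoint, and their index ranges
$(k,i]$ cover all heavy indices. Thus
$\ell^*(Q)\ge4\sum_{i\text{ heavy}}a_i$. By \eqref{eq:capacity},
Lemma~\ref{lem:heavy}, and \eqref{eq:reach},
\[
\sum_{e\in E(r)}w_e\ell^*(e)
\ge\sum_Q\lambda_Q\ell^*(Q)\ge2\Phi(r).
\]
\end{IEEEproof}

Start with $r_0\equiv1$, and let $r_{t+1}$ be the refinement of $r_t$.
Stop at the least $M$ with $2\cdot16^{-M}<\Delta_L$. Write $E_t$,
$\Phi_t$, $\ell_t$, $\Sm_t$, $\mathcal Q_t$, and $\Lambda_t$ for the
objects associated with $r_t$, and put $u_t:=16r_{t+1}$. Since
$r_t\le16^{-t}$,
\[
E=E_0\supseteq E_1\supseteq\dots\supseteq E_M=\varnothing.
\]
Let $\tau(e)\ge1$ be the least $t$ with $e\notin E_t$.

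\begin{corollary}[Total length budget]
\label{cor:budget}
The lengths of all stages satisfy
\begin{equation}
\sum_{e\in E}w_e\sum_{t=1}^{\tau(e)}\ell_t(e)\le6W.
\label{eq:budget}
\end{equation}
\end{corollary}

\begin{IEEEproof}
Sum \eqref{eq:doubling} over $0\le t<M$ and use $\Phi_M=0$. This gives
$2\sum_t\Phi_t\le\sum_t\Phi_t+4W$, so $\sum_t\Phi_t\le4W$. The terms of
\eqref{eq:budget} with $t<\tau(e)$ sum to $\sum_{t\ge1}\Phi_t$. Those with
$t=\tau(e)$ sum to $2W$.
\end{IEEEproof}

\section{The Logarithmic Density Bound}
\label{sec:main}

We now round the sequence of lengths to a guided hierarchy. In stage $t$,
every decision is made by thresholding a function smoothed by
$\Sm_{t+1}$. An edge is consequently charged in terms of
$\ell_{t+1}(e)$, to which Corollary~\ref{cor:budget} applies.

\begin{theorem}[Weighted form]
\label{thm:weighted}
For every finite metric and all weights $w$, there is a dominating tree
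$T$ such that
\begin{equation}
\sum_{xy\in E}w_{xy}\,d_T(x,y)=O(\log\Pi)\,W.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $\delta\in[1/(432\Pi),1/(216\Pi)]$. Choose $\alpha,\beta$ uniformly
from $[1,2]$ and $\xi$ uniformly from $[0,1]$. These variables and all
random orders below are independent.

\emph{Stages and zones.}
Put $\tilde r_0:=1$ and $\tilde r_t:=\Sm_t(16r_t)/16$ for $t\ge1$.
By Lemma~\ref{lem:smoothing},
\begin{equation}
\frac{r_t}{2}\le\tilde r_t\le2r_t,
\quad
|\tilde r_t(x)-\tilde r_t(y)|\le\frac{\ell_t(xy)}{16}
\label{eq:rtilde}
\end{equation}
for $xy\in E$. In particular, $\tilde r_{t+1}<\tilde r_t$ and
$\tilde r_M<\Delta_L$. For every $x$ and every level $1\le j\le L$, there
is thus a unique \emph{stage} $t\in\{0,\dots,M-1\}$ with
\[
\tilde r_{t+1}(x)<\alpha\Delta_j\le\tilde r_t(x).
\]
The pair $(x,j)$ is in the \emph{path zone} of that stage if
$\alpha\Delta_j>256\,\tilde r_{t+1}(x)$, and in its \emph{ball zone}
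otherwise. The zones depend on no random variable other than $\alpha$.
For fixed $x$, each zone consists of consecutive levels, and a ball zone
has at most $8$ levels.

\emph{Guides in a path zone.}
Apply the first-choice rule to $\mathcal Q_t$, with masses $\lambda_Q$
and functions $\Sm_{t+1}g_Q$. Use one order for the whole stage, and
denote the corresponding function $N$ by $N_t$. At level $j$, give $x$
the guide of the path $\sigma(x,\beta\Delta_j)$.

In this zone, \eqref{eq:rtilde} implies
\begin{equation}
4u_t(x)<\Delta_j\le2r_t(x).
\label{eq:path-range}
\end{equation}
Thus $u_t(x)<r_t(x)$. The smoothing error at $x$ is at most $u_t(x)/16$,
so
\begin{align*}
N_t(x,4u_t(x))&\ge\Lambda_t(x,2u_t(x)),\\
N_t(x,4r_t(x))&\le\Lambda_t(x,5r_t(x)).
\end{align*}
Lemma~\ref{lem:available} now gives
\begin{equation}
0<N_t(x,4r_t(x))\le\delta^{-1}N_t(x,4u_t(x)).
\label{eq:ratio}
\end{equation}
The threshold $\beta\Delta_j$ lies in $[4u_t(x),4r_t(x)]$, so a path is
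always available. The chosen path has $g_Q(x)\le3\Delta_j$.

\emph{Guides in a ball zone.}
Let $Y_j\subseteq V$ be a maximal set with pairwise distances at least
$\Delta_j$. Apply the first-choice rule to $Y_j$, with unit masses and
functions $\Sm_{t+1}d(c,\cdot)$. Give $x$ the point guide of
$\sigma(x,(4+\beta)\Delta_j)$.

Here the smoothing error is at most
$r_{t+1}(x)\le2\tilde r_{t+1}(x)<4\Delta_j$. Some center is within
$\Delta_j$ of $x$, so $N(x,5\Delta_j)\ge1$. Every center counted by
$N(x,6\Delta_j)$ is within $10\Delta_j$ of $x$.
Lemma~\ref{lem:packing} therefore gives
\begin{equation}
1\le N(x,5\Delta_j)\le N(x,6\Delta_j)\le20\Pi.
\label{eq:ball-ratio}
\end{equation}

\emph{The hierarchy.}
The \emph{state} of $x$ at level $j$ consists of its stage, its zone, and
its chosen path or center. Say that $x$ \emph{switches} at level $j$ if
$j=1$, if it is in a ball zone, or if its state differs from its state
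at level $j-1$. When $x$ switches in a path zone of stage $t$ and
chooses $Q$, give it the \emph{index}
\begin{equation}
\bigl\lfloor\Sm_{t+1}h_Q(x)/\Delta_j+\xi\bigr\rfloor.
\label{eq:index}
\end{equation}
In all other cases its index is $0$. Two vertices share a cluster of
$\mathcal P_j$ if their states and indices agree at all levels
$1,\dots,j$. Either all vertices of such a cluster switch at level $j$
or none do. Declare it fresh in the first case and inherited in the
second. At levels $0$ and $L+1$, use the point guide of any member.

A fresh cluster in a ball zone has diameter at most $20\Delta_j$. In a
fresh cluster of a path zone, \eqref{eq:index} and
\eqref{eq:path-range} show that $h_Q$ varies by at most $2\Delta_j$. By
\eqref{eq:guide}, its diameter is at most
$16\Delta_j+54\Delta_j=70\Delta_j$. Every chosen guide has
$g\le10\Delta_j$ on its cluster. We have therefore constructed a guided
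hierarchy.

\emph{The cost of an edge.}
Fix $e=xy\in E$ and put $j=\sep(x,y)$. If $j=L+1$, then
$\Delta_j\le d(e)$. If an endpoint $v$ has stage at least $\tau(e)$ at
level $j$, then
\[
\Delta_j\le\tilde r_{\tau(e)}(v)\le2r_{\tau(e)}(v)\le2d(e).
\]
Otherwise let $t<\tau(e)$ be the smaller of the two stages at level $j$.
One of the four events below occurs. For fixed $t$, put
$\ell:=\ell_{t+1}(e)$. For each event we bound the sum, over all levels
$j$, of $\Delta_j$ times its probability at level $j$.

\begin{enumerate}
\item \emph{The stages or the zones differ.}
Then $\alpha\Delta_j$ lies between the values at $x$ and $y$ of either
$\tilde r_{t+1}$ or $256\,\tilde r_{t+1}$. The variable $\alpha\Delta_j$
has density $1/\Delta_j$ on $[\Delta_j,2\Delta_j]$, and these intervals
have disjoint interiors. By \eqref{eq:rtilde}, the sum is at most
$257\ell/16$.

\item \emph{Both endpoints are in the ball zone and choose different
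centers.}
Condition on $\alpha$. At most $8$ levels are involved. By
\eqref{eq:ball-ratio} and part 2 of Lemma~\ref{lem:first-choice}, each
contributes at most $\ell(1+\ln40\Pi)$.

\item \emph{Both endpoints are in the path zone and choose different
paths.}
Condition on $\alpha$, and suppose that some level puts both endpoints in
this zone. By \eqref{eq:path-range}, the intervals
$[\Delta_j,2\Delta_j]$ of all such levels lie in $[s_0,s_1]$, where
\begin{align*}
s_0&:=4\max\{u_t(x),u_t(y)\},\\
s_1&:=4\min\{r_t(x),r_t(y)\}.
\end{align*}
By \eqref{eq:ratio}, part 2 of Lemma~\ref{lem:first-choice} applies with
$R=1/\delta$. Averaging over $\beta$ bounds the sum over all these levels
by $\ell(1+\ln(2/\delta))$.

\item \emph{Both endpoints switch to the same path and receive different
indices.}
Condition on everything except $\xi$. At a level where both switch to the
same path, the indices differ with probability at most $\ell/\Delta_j$.
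The sum is thus at most $\ell$ times the expected number of switches of
$x$ in this zone. Now fix only $\alpha$ and $\beta$. The first level of
the zone contributes one switch. By part 1 of
Lemma~\ref{lem:first-choice}, a later level $j$ is a switch with
probability at most
\[
\ln\frac{N_t(x,\beta\Delta_{j-1})}{N_t(x,\beta\Delta_j)}.
\]
These terms telescope, and \eqref{eq:ratio} bounds their total by
$\ln(1/\delta)$. The sum is at most $\ell(1+\ln(1/\delta))$.
\end{enumerate}
Adding the four estimates over $0\le t<\tau(e)$ gives
\begin{equation}
\mathbb E\,\Delta_{\sep(x,y)}
\le2d(e)+O(\log\Pi)\sum_{t=1}^{\tau(e)}\ell_t(e).
\end{equation}
Multiply by $w_e$ and sum over $E$. By Lemma~\ref{lem:tree} and
Corollary~\ref{cor:budget}, the resulting random dominating tree has
expected cost $O(\log\Pi)W$.
\end{IEEEproof}

\begin{theorem}[Logarithmic density bound]
\label{thm:main}
Every finite metric with at least two points satisfies
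\begin{equation}
\ctree(V,d)=O\bigl(\log\Pi(V,d)\bigr).
\end{equation}
For rational distances, a randomized polynomial-time algorithm outputs a
list of dominating trees whose uniform distribution attains this bound
with high probability.
\end{theorem}

\begin{IEEEproof}
Let $K=O(\log\Pi)$ be twice the factor in the expected-cost bound just
proved, and put $B:=\binom n2$. Given a probability distribution $p$ on
the pairs, use the weights $w_{xy}:=(p_{xy}+1/B)/d(x,y)$. Then $W=2$. In a
tree of cost at most $KW$, the stretch $d_T/d$ has $p$-average at most
$2K$ and maximum at most $2KB$.

For $B$ experts with gains in $[0,G]$, the multiplicative weights method
has average regret $O(G\sqrt{\log(2B)/I})$ after $I$
rounds~\cite{AHK2012}. Take the pairs as experts and their stretches in
the tree just obtained as gains. We may use $G=O(n^2\log n)$. After
polynomially many rounds, every pair has average stretch at most $2K+1$.
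This proves the bound on $\ctree$.

It remains to implement one round. The numbers $L$ and $M$ are polynomial
in the input length. Constraints \eqref{eq:lp} have a polynomial-size
formulation using shortest-path potentials. Its dual is a multicommodity
flow, which decomposes into polynomially many paths. The flow values
affect the next precision only through the comparisons \eqref{eq:heavy},
so all precisions have polynomial bit length.

The construction uses $\Pi$ only to set $\delta$, and it produces a
dominating tree for every $\delta\in(0,1)$. We can therefore try
$\delta=2^{-i}/216$ for all $1\le i\le\lceil\log_2n\rceil$, repeat each
trial $O(\log n)$ times, and keep the cheapest tree. By Markov's
inequality, its cost is at most $KW$ in every round with high
probability.
\end{IEEEproof}

\begin{remark}[Steiner nodes]
Gupta proved that the restriction of a tree metric to $V$ is within
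distortion $8$ of the metric of a tree with node set
$V$~\cite{Gupta2001}. Theorems~\ref{thm:weighted} and~\ref{thm:main} thus
also hold for trees without additional nodes.
\end{remark}

\section{Geometric Consequences and Lower Bounds}
\label{sec:consequences}

\begin{corollary}[One-dimensional spaces]
\label{cor:classes}
The following bounds hold independently of the number of points.
\begin{enumerate}
\item A connected unweighted graph has $\ctree=O(\log2\Gamma(G))$. This
is $O(\log2A)$ if $|B(x,r)|\le1+Ar$ for all $x$ and $r$, and $O(\log2b)$
if the bandwidth is $b$.
\item If $V$ is a union of $k$ sets, each embedding into the real line
with distortion at most $c$, then $\ctree=O(\log2ck)$.
\item Suppose that a metric space $X$ carries a Borel measure $\mu$ whose
open balls satisfy $\mu(B(x,r))\le Ar$ for all $r>0$ and
$\mu(B(x,r))\ge r$ for $r\le\diam(X)$. Then every finite subset of $X$
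has $\ctree=O(\log2A)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For part 1, use Lemma~\ref{lem:graph-density}. A set of diameter $D$ lies
in a ball of radius $D$, so $\Gamma(G)\le A$. In an ordering of bandwidth
$b$, its positions differ by at most $bD$, so $\Gamma(G)\le b$.

For part 2, the nearest-neighbor distances of a finite subset of the line
sum to at most twice its diameter. Each of the $k$ sets therefore
contributes at most $2c\diam(S)$ to the numerator of \eqref{eq:pi},
including when it meets $S$ in a single point. Thus $\Pi\le2ck$.

For part 3, the open balls of radius $d(x,S\setminus\{x\})/2$ around the
points of $S$ are disjoint and lie in one ball of radius $2\diam(S)$.
Comparing measures gives $\Pi\le4A$. Theorem~\ref{thm:main} now proves
all three parts.
\end{IEEEproof}

Part 2 is informative even for $k=1$: distortion $c$ into the line
implies distortion $O(\log2c)$ into random trees.

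\begin{corollary}[Earthmover metrics]
\label{cor:emd}
The earthmover metric on probability measures over $(V,d)$ embeds into
$\ell_1$ with distortion $O(\log\Pi)$.
\end{corollary}

\begin{IEEEproof}
We use Charikar's reduction~\cite{Charikar2002}. On a rooted tree, record
for each edge its length times the mass below it. This embeds the
earthmover metric of the tree isometrically into $\ell_1$. Concatenate
these maps over the trees of Theorem~\ref{thm:main}, scaled by their
probabilities. Domination gives the lower bound. Evaluating one optimal
transport plan for $d$ in every tree gives the upper bound.
\end{IEEEproof}

\begin{theorem}[Tightness and the growth threshold]
\label{thm:threshold}
The following statements concern connected unweighted graphs, and the
growth bounds are required for all $r\ge1$.
\begin{enumerate}
\item For every sufficiently large $A$, there are arbitrarily large
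graphs of maximum degree $3$ with $\Gamma(G)\le A$ and
$\ctree=\Omega(\log A)$.
\item Let $f\ge1$ be nondecreasing. The graphs with
$|B(x,r)|\le4rf(r)$ have uniformly bounded $\ctree$ if and only if $f$ is
bounded.
\item For $0<\varepsilon\le1$, the graphs with
$|B(x,r)|\le4r^{1+\varepsilon}$ have $\ctree=O(1+\varepsilon\log n)$.
This order is attained for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The upper bounds follow from Corollary~\ref{cor:classes}, since
$\Gamma(G)\le4\sup f$ in part 2 and $\Gamma(G)\le4n^\varepsilon$ in
part~3.

For the lower bounds, take a $3$-regular expander on $N$ vertices and
replace each edge by a path with $q$ edges. The original vertices induce
a multiple of the expander metric, which requires distortion
$\Omega(\log N)$ in $\ell_1$~\cite{LLR1995}. An average of tree metrics is
an $\ell_1$ metric, so $\ctree=\Omega(\log N)$.

Each of the $3N/2$ subdivided edges is a shortest path and meets a set of
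diameter $D\ge1$ in at most $D+1\le2D$ vertices. Hence $\Gamma(G)\le3N$
for every $q$, which proves part 1.

A ball of radius $1\le r<q/2$ contains at most one original vertex and
has at most $3r+1\le4r$ vertices. A ball of radius $r\ge q/2$ has at most
$n\le2Nq\le4Nr$ vertices. If $f$ is unbounded, choose $q\ge2$ with
$f(q/2)\ge N$ to prove part 2. For part 3, choose
$q=\lceil2N^{1/\varepsilon}\rceil$, so that
$\log N=\Omega(\varepsilon\log n)$.
\end{IEEEproof}

Finally, Sun's comparison shows that passing from ultrametrics to general
trees is necessary on every large graph of bounded density.

\begin{proposition}[Ultrametric obstruction]
\label{prop:ultrametric}
Let $G$ be a connected unweighted graph. Every ultrametric dominating
$d_G$ has average edge stretch at least $(\log_2n-1)/\Gamma(G)^2$.
\end{proposition}

\begin{IEEEproof}
We use two results of~\cite{Sun2026}, with unit weights. The optimum
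$\OPTcard$ is attained by a binary hierarchy of connected clusters, where
an edge split at cluster $S$ costs $|S|-1$. Also, the least total edge
length $\OPTfree$ of a dominating ultrametric is at least
$\OPTcard/\Gamma(G)$.

Every internal cluster of a connected hierarchy splits at least one edge.
As in Sun's argument for trees, Kraft's inequality gives
\[
\OPTcard\ge\sum_{S\text{ internal}}(|S|-1)\ge n\log_2n-n.
\]
A closed neighborhood has diameter at most $2$, so all degrees are at most
$2\Gamma(G)$. The graph therefore has at most $\Gamma(G)n$ edges, and the
claim follows.
\end{IEEEproof}

\section{Discussion and Limitations}
\label{sec:discussion}

Theorem~\ref{thm:main} is optimal as a function of the density, but small
density is not necessary for small distortion. A star is a tree and has
$\Pi=\Theta(n)$. The proof uses the density in only two places: the count
of centers in \eqref{eq:ball-ratio} and the concentration of flow in
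Lemma~\ref{lem:heavy}. A weaker hypothesis would have to supply
substitutes for these two estimates.

The trees need not be subgraphs of an input graph. In particular, the
bandwidth bound improves on~\cite{Borradaile2020} only when arbitrary
dominating trees are allowed. We do not know whether spanning trees can
attain expected stretch $O(\log2\Gamma(G))$. The graph corollaries also
assume unit edge lengths. For other lengths, Theorem~\ref{thm:main}
applies with the packing density of the resulting metric.

The algorithm solves many linear programs, and neither its running time
nor its constants have been optimized. It gives no new approximation
ratio for Dasgupta's objective.

\section{Conclusion}
\label{sec:conclusion}

The density that bounds the price of cardinality labels also bounds the
distortion of random tree embeddings, with logarithmic dependence. Every
finite metric has expected distortion $O(\log\Pi)$, and this order is
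tight. Among bounds on ball growth, linear growth is the exact threshold
for constant distortion. The proof rests on guided hierarchies, whose
clusters can follow a line across many scales, and on a doubling
inequality that bounds the total cost of all stages independently of
their number.

\end{document}
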